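# Solvability Sets for a Cyclic System of Variational Inequalities in Banach Spaces

Claude

*Autonomous unpublished manuscript*

We ask for which step sizes, and for which cyclic orders of its operators, a system of $N\ge2$ variational inequalities with inverse-strongly accretive operators has a solution. In a uniformly convex and 2-uniformly smooth space, and within the usual range of step sizes, the solvable parameters form an $F_\sigma$ set. We prove that every $F_\sigma$ set occurs if the space has a 1-complemented subspace of finite dimension at least $2N-1$, and that this fails in spaces of dimension below $(N-1)/4$. For $N\ge3$, every $F_\sigma$ set occurs even for relaxed projections onto closed affine subspaces of $\ell_2$. In particular, there are three such subspaces for which the block Kaczmarz method converges in norm for every rational relaxation parameter in $(0,2)$ and diverges to infinity for every irrational one.

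## 1. Introduction

In all that follows, $E$ is a real, uniformly convex and 2-uniformly smooth Banach space with smoothness constant $K$ and normalized duality mapping $J$. The set $C\subset E$ is nonempty, closed and convex, and $\Pi_C$ is a sunny nonexpansive retraction of $E$ onto $C$.

Let $A_i:C\to E$ be $\gamma_i$-inverse-strongly accretive for $i=1,\dots,N$. Given step sizes $\lambda_i\in(0,\gamma_i/K^2)$ and a permutation $\sigma$, we seek $x_1,\dots,x_N\in C$ such that, with $x_{N+1}=x_1$,

$$
\big\langle \lambda_{\sigma(k)}A_{\sigma(k)}x_{k+1}+x_k-x_{k+1},\,J(x-x_k)\big\rangle\ge0,\qquad \forall x\in C,\quad k=1,\dots,N. \tag{1.1}
$$

For $\sigma=\mathrm{id}$ this is the system of Zhu, Chang and Liu [1]. Both of their convergence theorems assume that it has a solution. This assumption concerns the step sizes and the order as well as the operators.

Rotating $\sigma$ only renames the unknowns, so we take $\sigma$ in the discrete set $\Sigma$ of permutations with $\sigma(N)=N$. The parameter space is

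$$
\Lambda=\Sigma\times\prod_{i=1}^N(0,\gamma_i/K^2). \tag{1.2}
$$

The *solvability set* of $(C,A_1,\dots,A_N)$ is the set of all $\omega=(\sigma,\lambda)\in\Lambda$ for which (1.1) has a solution. Two special cases have received attention.

(I) For $N=1$, (1.1) is the problem of Aoyama et al. [2], and its solvability set is empty or all of $\Lambda$. Algorithms for $N=2$ were given by Ceng et al. [3] in Hilbert spaces and by Yao et al. [4] in Banach spaces, again assuming solvability.

(II) Let $C=E$ be a Hilbert space and $A_i=I-P_i$, where $P_i$ is the metric projection onto a closed convex set $D_i$. The solutions of (1.1) are then the cycles of the relaxed projection method. For affine $D_i$ this is the block Kaczmarz method, which always has cycles in finite dimensions [5].

For convex sets, De Pierro [6] gave three sets that have a cycle in one order and none in the other. In a variant due to Baillon et al. [7], existence changes at a threshold value of a common relaxation parameter. Cominetti et al. [8] showed that the cycles of compact sets can oscillate as this parameter tends to zero. On the other hand, the results of Bauschke and Moursi [9] imply that approximate cycles exist for all parameters and orders.

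It is natural to ask which sets are solvability sets. The examples in [6, 7] are the closest results known to us. They leave open whether such sets are always described by thresholds, whether different orders constrain one another, and whether affine problems are better behaved. We prove the following.

1. Every solvability set is $F_\sigma$. Conversely, if $N\ge2$ and $E$ has a 1-complemented subspace of finite dimension at least $2N-1$, then every $F_\sigma$ subset of $\Lambda$ is a solvability set (Theorem 3.3). This covers all infinite-dimensional Hilbert and $L_p$ spaces, $2\le p<\infty$.
2. Some compact set is not a solvability set in any space of dimension below $(N-1)/4$ (Theorem 3.4). Thus the dimension needed grows linearly in $N$. We do not determine its exact value.
3. For $N\ge3$, every $F_\sigma$ set arises in case (II) from closed affine subspaces of $\ell_2$, with unique solutions (Theorem 3.6).
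4. For three sets and a common relaxation parameter, arbitrary $F_\sigma$ sets arise from two lines and one closed convex set in $\mathbb R^3$ (Theorem 3.8).

These statements resemble Nikol'skaya's description of point spectra in terms of $F_\sigma$ sets [10], but we do not use that result.

## 2. Preliminaries

The smoothness constant satisfies

$$
\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+2K^2\|y\|^2,\qquad x,y\in E; \tag{2.1}
$$

see [11]. Since $J$ is the derivative of the convex function $\frac12\|\cdot\|^2$, it follows that $J$ is $2K^2$-Lipschitz.

A mapping $A:C\to E$ is *$\gamma$-inverse-strongly accretive*, where $\gamma>0$, if

$$
\langle Ax-Ay,J(x-y)\rangle\ge\gamma\|Ax-Ay\|^2,\qquad x,y\in C.
$$

Such a mapping is $1/\gamma$-Lipschitz. In case (II) we take $K^2=1/2$ and $\gamma_i=1$, so $\Lambda=\Sigma\times(0,2)^N$.

A subspace is *1-complemented* if it is the range of a linear projection of norm one. This projection is a sunny nonexpansive retraction.

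An $F_\sigma$ set is a union $G$ of closed sets $G_1\subset G_2\subset\cdots$. The function

$$
\Phi_G(u)=\inf\{n:u\in G_n\},\qquad \inf\emptyset=\infty, \tag{2.2}
$$

is lower semicontinuous and is finite exactly on $G$. Every $F_\sigma$ subset of $\Lambda$ is a countable union of compact sets.

For $\omega=(\sigma,\lambda)\in\Lambda$, put

$$
T_i=\Pi_C(I-\lambda_iA_i),\qquad Q_\omega=T_{\sigma(1)}\cdots T_{\sigma(N)},
$$

and let $\Omega_\omega$ be the fixed point set of $Q_\omega$. Note that $T_N$ is always applied first.

**Lemma 2.1** (see [1, Lemmas 2.9 and 2.10]). *Each $T_i$ is nonexpansive. A point is the first component of a solution of (1.1) if and only if it belongs to $\Omega_\omega$.*

**Lemma 2.2** (see [12]). *Let $T:C\to C$ be nonexpansive. If $x_n\in C$ converges weakly to $x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Lemma 2.3.** *The function $\omega\mapsto\operatorname{dist}(0,\Omega_\omega)\in[0,\infty]$ is lower semicontinuous on $\Lambda$. Consequently, the solvability set is $F_\sigma$.*

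*Proof.* Let $\omega_n\to\omega$ and $x_n\in\Omega_{\omega_n}$, with $\limsup\|x_n\|\le r<\infty$. The $A_i$ are bounded on bounded sets, so $Q_{\omega_n}\to Q_\omega$ uniformly on bounded sets. Hence $x_n-Q_\omega x_n\to0$. By Lemma 2.2, a weak cluster point of $\{x_n\}$ belongs to $\Omega_\omega$, and its norm is at most $r$. Thus the sublevel sets are closed. The solvability set is the union of those with $r\in\mathbb N$. □

**Lemma 2.4.** *Let $Y\ne\{0\}$ be a finite-dimensional subspace of $E$. There are a unit vector $v\in Y$ and $c>0$ such that, with $Z=Y\cap\ker Jv$,*

$$
\langle u,J(u+zv)\rangle\ge4c\|u\|^2,\qquad u\in Z,\ z\in\mathbb R. \tag{2.3}
$$

*Proof.* Scale a Euclidean norm $|\cdot|$ on $Y$ so that $|\cdot|\le\|\cdot\|$, with equality at some unit vector $v$. The Euclidean inner product with $v$ is a norming functional of $v$. By smoothness it equals $Jv$ on $Y$, so $Z$ is the Euclidean orthogonal complement of $v$.

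Choose $c>0$ with $|u|^2\ge8c\|u\|^2$ on $Y$. Convexity of $\|\cdot\|^2$ gives

$$
2\langle u,J(u+zv)\rangle\ge\|u+zv\|^2-z^2\ge|u+zv|^2-z^2=|u|^2 ,
$$

and (2.3) follows. □

The next lemma uses the quadratic envelope of Moreau [13], applied to a function that need not be convex.

**Lemma 2.5.** *Let $Z$ be a normed space, let $c,R>0$, and let $\Phi:Z\to[0,\infty]$ be lower semicontinuous and finite somewhere. There is a function $\varphi:Z\times\mathbb R\to[0,\infty)$ such that*

(a) *$\varphi(u,z)=0$ if and only if $z\ge\Phi(u)$;*

(b) *if $r=\varphi(u,z)$ and $r'=\varphi(u',z')$, then*

$$
-(r'-r)(z'-z)\ge R(r'-r)^2-c\|u'-u\|^2. \tag{2.4}
$$

*Proof.* Put $\Phi_0=\Phi$ and

$$
\Phi_r(u)=\inf_{w\in Z}\Big\{\Phi(w)+\frac cr\|u-w\|^2\Big\},\qquad r>0.
$$

This is a finite concave function of $1/r$, so it is continuous in $r>0$. By lower semicontinuity it increases to $\Phi(u)$ as $r\downarrow0$. Therefore $r\mapsto\Phi_r(u)-Rr$ is a decreasing bijection of $(0,\infty)$ onto $(-\infty,\Phi(u))$.

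If $z<\Phi(u)$, let $\varphi(u,z)$ be the unique $r>0$ with $z=\Phi_r(u)-Rr$. Otherwise let $\varphi(u,z)=0$. Then (a) holds.

In (b) we may assume $r'>r\ge0$. We have

$$
\Phi_{r'}(u')\le\Phi_r(u)+\frac{c\|u'-u\|^2}{r'-r}.
$$

For $r=0$, take $w=u$ in the infimum. For $r>0$, use

$$
\frac{\|u'-w\|^2}{r'}\le\frac{\|u-w\|^2}{r}+\frac{\|u'-u\|^2}{r'-r}.
$$

Since $z'=\Phi_{r'}(u')-Rr'$ and $z\ge\Phi_r(u)-Rr$, we obtain

$$
z'-z\le\frac{c\|u'-u\|^2}{r'-r}-R(r'-r),
$$

which is (2.4). □

## 3. Main Results

We begin with a system in which one component of the cycle records all the parameters, while the other component decides whether the cycle closes.

**Construction 3.1.** Let $N\ge2$, and let $Y$ be a 1-complemented subspace of $E$ with $2N-1\le\dim Y<\infty$. Take $v,c,Z$ from Lemma 2.4, and write $Z=Z_1\oplus Z_2$ with both summands of dimension at least $N-1$. Choose affinely independent points $b_1,\dots,b_N\in Z_1$ and affinely independent points $b_1',\dots,b_N'\in Z_2$. Put $a_i=b_i+b_i'$.

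Let $M:Z\to Z$ be the linear map equal to $I$ on $Z_1$ and to $\kappa I$ on $Z_2$. Here $\kappa\in(0,1)$ is so close to $1$ that $2K^2\|M-I\|\le c$.

Given $\Phi$ as in Lemma 2.5, take the corresponding $\varphi$ with $R=c+K^4/c$. Define $B_i:Y\to Y$ by

$$
\begin{aligned}
B_i(u+zv)&=M(u-a_i),\qquad i<N,\\
B_N(u+zv)&=M(u-a_N)-\varphi(u,z)v .
\end{aligned} \tag{3.1}
$$

*Remark 3.2.* The $B_i$ are $\gamma_0$-inverse-strongly accretive for some $\gamma_0>0$ that does not depend on $\Phi$.

Indeed, let $h=u+zv$ be the difference of two points of $Y$, and let $r$ be the corresponding difference of values of $\varphi$. We have $\|Jh-zJv\|\le2K^2\|u\|$, and $Jv$ vanishes on $Z$. By (2.3),

$$
\langle Mu,Jh\rangle=\langle u,Jh\rangle+\langle(M-I)u,Jh-zJv\rangle\ge3c\|u\|^2 .
$$

This settles the case $i<N$. For $i=N$, (2.4) gives

$$
\begin{aligned}
\langle Mu-rv,Jh\rangle&\ge3c\|u\|^2-rz-2K^2|r|\|u\|\\
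&\ge2c\|u\|^2+Rr^2-2K^2|r|\|u\|\\
&\ge c(\|u\|^2+r^2).
\end{aligned}
$$

Thus $\gamma_0=c/(1+\|M\|^2)$ works for all $i$.

**Theorem 3.3.** *Let $N\ge2$ and $\gamma_1,\dots,\gamma_N>0$. Suppose that $E$ has a 1-complemented subspace $Y$ with $2N-1\le\dim Y<\infty$. A set $S\subset\Lambda$ is the solvability set of some $(C,A_1,\dots,A_N)$, with $A_i$ $\gamma_i$-inverse-strongly accretive, if and only if $S$ is $F_\sigma$. In that case one can take $C=Y$ and arrange that every convex combination of the $A_i$ has a zero.*

*Proof.* Necessity is Lemma 2.3. Let $S$ be $F_\sigma$. We realize it in three steps.

(I) *Choice of the operators.* Fix $\theta>0$ such that $\gamma_0/\theta\ge\gamma_i$ and $\theta\gamma_i\le K^2$ for all $i$. Put $C=Y$ and $A_i=\theta B_i$, with $\Phi$ to be chosen in (III). Then $A_i$ is $\gamma_i$-inverse-strongly accretive, $T_i=I-\lambda_iA_i$ on $Y$, and $t_i:=\theta\lambda_i\in(0,1)$.

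The $Z$-component of $T_i(u+zv)$ is $u-t_iM(u-a_i)$, which depends on neither $z$ nor $\Phi$. The composition of these affine maps in the order $\sigma$ has the unique fixed point

$$
u(\omega)=\sum_ip_ib_i+\sum_iq_ib_i',\qquad \sum_ip_i=\sum_iq_i=1,
$$

where

$$
p_{\sigma(k)}=\frac{t_{\sigma(k)}\prod_{l<k}(1-t_{\sigma(l)})}{1-\prod_i(1-t_i)}, \tag{3.2}
$$

and $q$ is given by the same formula with $\kappa t_i$ in place of $t_i$.

(II) *The continuous map $\omega\mapsto u(\omega)$ is injective.* By affine independence, $u(\omega)$ determines $p$ and $q$, and hence the ratios $\rho_i=q_i/p_i$. By (3.2),

$$
\frac{\rho_{\sigma(k+1)}}{\rho_{\sigma(k)}}=\frac{1-\kappa t_{\sigma(k)}}{1-t_{\sigma(k)}}>1,\qquad k<N. \tag{3.3}
$$

Sorting the $\rho_i$ therefore recovers $\sigma$. The function $t\mapsto(1-\kappa t)/(1-t)$ is strictly increasing, so (3.3) also recovers $t_1,\dots,t_{N-1}$. Finally, $t_N$ is determined by

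$$
\frac{p_N}{p_{\sigma(N-1)}}=\frac{t_N(1-t_{\sigma(N-1)})}{t_{\sigma(N-1)}} .
$$

Formula (3.3) also shows that $p\ne q$. Hence $u(\omega)$ never belongs to $\Delta=\operatorname{conv}\{a_1,\dots,a_N\}$.

(III) *Choice of $\Phi$.* The set $G=u(S)\cup\Delta$ is a nonempty countable union of compact sets. Take $\Phi=\Phi_G$ as in (2.2).

Only $T_N$ changes the coefficient of $v$, and it is applied first. The coefficient of $v$ in $Q_\omega(u+zv)$ is thus $z+t_N\varphi(u,z)$. By Lemma 2.5(a),

$$
\Omega_\omega=\{u(\omega)+zv:\ z\in\mathbb R,\ z\ge\Phi(u(\omega))\}.
$$

This set is nonempty exactly when $u(\omega)\in G$, which by (II) means $\omega\in S$.

Lastly, a convex combination $\sum w_iA_i$ vanishes at $\sum w_ia_i+zv$ for large $z$, because $\Phi$ is finite on $\Delta$. □

No fixed finite dimension is enough for all $N$.

**Theorem 3.4.** *Let $N\ge2$, $k=\lfloor N/2\rfloor$, and $0<\alpha<\beta<\min_i\gamma_i/K^2$. If the compact set*

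$$
S=\{(\mathrm{id},\lambda):\ \lambda\in[\alpha,\beta]^N,\ \lambda_i=\lambda_{k+i}\text{ for }1\le i\le k\}
$$

*is a solvability set in $E$, then $\dim E\ge k/2\ge(N-1)/4$.*

*Proof.* Suppose that $2\dim E\le k-1$. For $a\in[\alpha,\beta]^k$, let $U_a=T_1\cdots T_k$ with step sizes $a$. Let $V_a=T_{k+1}\cdots T_N$ with step sizes $a$, followed by $\lambda_N=\alpha$ if $N$ is odd. By assumption,

$$
U_aV_{a'}\text{ has a fixed point}\iff a=a'. \tag{3.4}
$$

The map $W_a(x,y)=(U_ay,V_ax)$ is nonexpansive on $C\times C$ with the maximum norm, and it has a fixed point.

Fix $\xi_0\in C\times C$. For $r\in\mathbb N$, the set of $a$ for which $W_a$ has a fixed point within distance $r$ of $\xi_0$ is closed. By Baire's theorem, one of these sets contains a closed Euclidean ball $\mathcal B\subset\mathbb R^k$ of positive radius.

For $t\in(0,1)$, the contraction principle gives a unique solution of

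$$
\xi_t(a)=t\xi_0+(1-t)W_a\xi_t(a),
$$

and it is continuous in $a$. Every fixed point $\xi$ of $W_a$ satisfies $\|\xi_t(a)-\xi\|\le\|\xi_0-\xi\|$. Hence $\|\xi_t(a)-\xi_0\|\le2r$ on $\mathcal B$.

The sphere $\partial\mathcal B$ has dimension $k-1\ge\dim(E\times E)$. By the Borsuk–Ulam theorem, it contains antipodal points $a_t,a_t'$ with $\xi_t(a_t)=\xi_t(a_t')$. Passing to a convergent subsequence as $t\to0$, we obtain antipodal points $a\ne a'$ and a common fixed point $(x,y)$ of $W_a$ and $W_{a'}$. Then $x=U_ay=U_aV_{a'}x$, contrary to (3.4). □

We now turn to case (II). In Theorem 3.3 the set $S$ was encoded in a nonlinear operator. For affine subspaces this is not possible, and $Q_\omega$ is polynomial in $\lambda$.

**Algorithm 3.5.** Let $D_1,\dots,D_N$ be nonempty closed convex subsets of a Hilbert space, with metric projections $P_i$. For $\omega\in\Lambda=\Sigma\times(0,2)^N$ and any starting point $y_0$, set

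$$
T_i=I+\lambda_i(P_i-I),\qquad y_{m+1}=T_{\sigma(1)}\cdots T_{\sigma(N)}y_m,\quad m\ge0. \tag{3.5}
$$

**Theorem 3.6.** *Let $N\ge3$, let $\Phi:\Lambda\to[0,\infty]$ be lower semicontinuous, let $\Gamma\subset\Lambda$ be compact, and let $\delta>0$. There are nonempty closed affine subspaces $D_1,\dots,D_N$ of $\ell_2$ such that the following hold for every $\omega\in\Lambda$ and every $y_0$.*

(1) *If $\Phi(\omega)<\infty$, then $\Omega_\omega$ consists of one point $x(\omega)$, and (3.5) converges to it in norm. If also $\omega\in\Gamma$, then $\big|\|x(\omega)\|-\Phi(\omega)\big|\le\delta$.*

(2) *If $\Phi(\omega)=\infty$, then $\Omega_\omega=\emptyset$ and $\|y_m\|\to\infty$.*

*In particular, every $F_\sigma$ subset of $\Lambda$ is the solvability set of such a family.*

*Proof.* There are five steps. The first four show that coordinates of finite-dimensional cycles approximate every continuous function of $\omega$.

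(I) *Blocks.* A *block* is a finite-dimensional Euclidean space $H$ together with $N$ nonempty affine subspaces $D_i$ whose direction spaces intersect only in $0$.

The linear part of $T_i$ fixes the direction space of $D_i$ and strictly shortens every vector outside it. In a block, the linear part of $Q_\omega$ therefore has norm less than $1$. So there is a unique cycle, and it depends continuously on $\omega$.

Let $x^i(\omega)$ be the point of the cycle to which $T_i$ is applied. Define the *foot* and the *move* at $i$ by

$$
p^i=P_ix^i,\qquad d^i=\lambda_i(p^i-x^i).
$$

Let $\mathcal V_i$ consist of all functions $\omega\mapsto f(p^i(\omega))$, where the block is arbitrary and $f:H\to\mathbb R$ is affine. Let $\mathcal W_i$ consist of all functions $\omega\mapsto\langle n,d^i(\omega)\rangle$, where the block and $n\in H$ are arbitrary. Since $d^i$ is normal to $D_i$, we may always take $n$ normal to $D_i$.

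The product of two blocks is a block. Hence $\mathcal V_i$ and $\mathcal W_i$ are vector spaces of continuous functions on $\Lambda$. A bar will denote closure under uniform convergence on compact sets.

(II) *Copying a function into a new coordinate.* Let $g=f(p^i)\in\mathcal V_i$. In $H\oplus\mathbb R$, put

$$
D_i'=\{(x,f(x)):x\in D_i\},\qquad D_j'=D_j\times\mathbb R\quad(j\ne i). \tag{3.6}
$$

This is a block. For every $j$, including $j=i$, the point $(p^j,g)$ belongs to $D_j'$, and $(x^j-p^j,0)$ is normal to $D_j'$. The new cycle is therefore $(x^j,g)$, with feet $(p^j,g)$.

It follows that $g\in\mathcal V_j$ for all $j$. We write $\mathcal V$ for the common space. It contains the constants.

(III) *Adding a coordinate of small weight.* Take a block and a nonempty set $\mathcal I\subset\{1,\dots,N\}$. Choose affine functions $f_i$ for $i\in\mathcal I$, and vectors $n_i$ normal to $D_i$ for $i\notin\mathcal I$. Give $H\times\mathbb R$ the squared norm $\|x\|^2+\varepsilon z^2$, and put

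$$
D_i^\varepsilon=
\begin{cases}
\{(x,f_i(x)):x\in D_i\},&i\in\mathcal I,\\
\{(x-\varepsilon zn_i,z):x\in D_i,\ z\in\mathbb R\},&i\notin\mathcal I.
\end{cases}
$$

For $i\in\mathcal I$, let $m_i$ be the gradient of $f_i$ along $D_i$. The projection of $(x,z)$ onto $D_i^\varepsilon$ is $(y,f_i(y))$, where

$$
y=P_ix+\frac{\varepsilon\,(z-f_i(P_ix))}{1+\varepsilon\|m_i\|^2}\,m_i .
$$

For $i\notin\mathcal I$, it is $(P_ix-\varepsilon z'n_i,z')$, where

$$
z'=\frac{z+\langle n_i,P_ix-x\rangle}{1+\varepsilon\|n_i\|^2}.
$$

As $\varepsilon\to0$, these affine maps converge to

$$
P_i^0(x,z)=
\begin{cases}
(P_ix,\ f_i(P_ix)),&i\in\mathcal I,\\
(P_ix,\ z+\langle n_i,P_ix-x\rangle),&i\notin\mathcal I.
\end{cases}
$$

Form $Q_\omega^0$ from the $P_i^0$ as in (3.5). Its linear part is block triangular. The diagonal entries are the linear part of $Q_\omega$ and the number $\prod_{i\in\mathcal I}(1-\lambda_i)\in(-1,1)$. Thus $1$ is not an eigenvalue.

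The same then holds for small $\varepsilon$, uniformly for $\omega$ in a compact set. A nonzero common direction of the $D_i^\varepsilon$ would be an eigenvector with eigenvalue $1$, so these subspaces form a block for small $\varepsilon$. Their cycles converge to the unique cycle of the limit system, uniformly on compact subsets of $\Lambda$. Consequently, in the limit cycle, the last coordinate of each foot belongs to $\overline{\mathcal V}$, and the last coordinate of the move at $i$ belongs to $\overline{\mathcal W_i}$.

The first component of the limit cycle is the original cycle. At step $i$, its last coordinate changes by the rule

$$
z\mapsto z+\lambda_i(f_i(p^i)-z)\quad(i\in\mathcal I),\qquad
z\mapsto z+\langle n_i,d^i\rangle\quad(i\notin\mathcal I). \tag{3.7}
$$

(IV) *Every continuous function on $\Lambda$ belongs to $\overline{\mathcal V}$.* Put $s_i=1/\lambda_i-1/2>0$, and fix distinct indices $i,j,k$. Let $\chi_{ijk}=1$ if, going around the cycle from step $i$, step $j$ comes before step $k$. Let $\chi_{ijk}=-1$ otherwise.

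First let $g\in\mathcal V$. Apply (III) with $\mathcal I=\{i,j\}$, $f_i(p^i)=g$, $f_j=0$, and all $n_l=0$. Let $z$ be the last coordinate before step $i$, and let $w$ be its increment at that step. Since the cycle closes, (3.7) gives

$$
w=\lambda_i(g-z),\qquad w=\lambda_j(z+w).
$$

Eliminating $z$, we find $w=g/(s_i+s_j)$. Hence

$$
g\in\mathcal V\ \Longrightarrow\ \frac g{s_i+s_j}\in\overline{\mathcal W_i}. \tag{3.8}
$$

Next let $w\in\mathcal W_i$. Apply (III) with $\mathcal I=\{k\}$, $f_k=0$, $\langle n_i,d^i\rangle=w$, and all other $n_l=0$. Step $i$ adds $w$ to the last coordinate, and step $k$ multiplies it by $1-\lambda_k$. On the cycle it therefore equals $(s_k+\frac12)w$ from step $i$ to step $k$, and $(s_k-\frac12)w$ from step $k$ to step $i$. Reading the foot at $j$, we get

$$
w\in\mathcal W_i\ \Longrightarrow\ \big(s_k+\tfrac12\chi_{ijk}\big)w\in\overline{\mathcal V}. \tag{3.9}
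$$

Both implications extend to the closures. Thus $\overline{\mathcal V}$ is invariant under multiplication by

$$
\frac{s_k+\frac12\chi_{ijk}}{s_i+s_j}.
$$

Interchanging $i$ and $j$ changes only the sign of $\chi_{ijk}$. By adding and subtracting, we see that $\overline{\mathcal V}$ is invariant under multiplication by each of the functions

$$
\frac{s_k}{s_i+s_j},\qquad\frac{\chi_{ijk}}{s_i+s_j}. \tag{3.10}
$$

As $1\in\mathcal V$, the space $\overline{\mathcal V}$ contains the unital algebra that they generate.

The functions (3.10) separate the points of $\Lambda$. Those of the second kind give all the signs $\chi_{ijk}$, hence $\sigma$, and also all the sums $s_i+s_j$. Those of the first kind then give every $s_k$, hence $\lambda$. The claim follows from the Stone–Weierstrass theorem.

(V) *Assembling the subspaces.* The function $\Phi^2$ is an increasing limit of finite, nonnegative continuous functions. So we can write $\Phi^2=\sum_{n\ge1}g_n^2$ with continuous $g_n\ge0$. Choose compact sets $\Gamma\subset\Gamma_1\subset\Gamma_2\subset\cdots$ whose union is $\Lambda$.

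By (IV), there is $h_n\in\mathcal V$ with $|h_n-g_n|<\delta2^{-n-1}$ on $\Gamma_n$. After a small perturbation within $\mathcal V$, we may assume that $h_n$ is nonconstant. Write $h_n=f(p^1)$ in some block. Then $f$ is nonconstant on $D_1$, so it has a zero on $D_1$.

Replace each $D_i$ by $\eta D_i$ and $f$ by $f(\cdot/\eta)$, where $\eta>0$. This leaves $h_n$ unchanged. Now apply (3.6). We obtain a block $(H_n;D_1^n,\dots,D_N^n)$ in which the fixed point of $Q_\omega$ is

$$
X_n(\omega)=(\eta\,x^N(\omega),\,h_n(\omega)).
$$

Each $D_i^n$ is at distance $O(\eta)$ from the origin. For $i=1$ this follows from the zero of $f$. For small $\eta$ we therefore have

$$
\operatorname{dist}(0,D_i^n)\le2^{-n},\qquad
\big|\|X_n\|-g_n\big|\le\delta2^{-n}\ \text{ on }\Gamma_n. \tag{3.11}
$$

Identify $\ell_2$ with the Hilbert sum of the $H_n$, and define

$$
D_i=\{(\xi_n)\in\ell_2:\ \xi_n\in D_i^n\text{ for all }n\}.
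$$

By the first inequality in (3.11), $D_i$ is a nonempty closed affine subspace, and its projection acts componentwise. The only possible fixed point of $Q_\omega$ is thus $x(\omega)=(X_n(\omega))_n$.

Every $\omega$ lies in $\Gamma_n$ for all large $n$. By (3.11), $x(\omega)$ belongs to $\ell_2$ exactly when $\Phi(\omega)<\infty$. On $\Gamma$, the norm estimate in (1) follows from (3.11) and the triangle inequality.

By (I), the $n$th component of $y_m$ tends to $X_n(\omega)$, and its distance from $X_n(\omega)$ does not increase. Dominated convergence gives $y_m\to x(\omega)$ in case (1). Fatou's lemma gives $\|y_m\|\to\infty$ in case (2). The last assertion follows from (2.2). □

The example in the abstract comes from the countable set of all $(\sigma,(\lambda,\lambda,\lambda))$ with $\lambda\in\mathbb Q\cap(0,2)$. Similarly, for the unrelaxed method, where all $\lambda_i=1$, the convergent orders can be any prescribed subset of the $(N-1)!$ cyclic orders.

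*Remark 3.7.* Theorem 3.6 needs both infinite dimension and $N\ge3$.

In finite dimensions, factoring out the common direction space leaves a block, so a cycle always exists.

For $N=2$ and arbitrary closed convex sets, define feet, moves and $s_i$ as above. A cycle has $d^1=-d^2$ and $p^2-p^1=(s_1+s_2)d^2$. Since $-d^i$ is an outer normal to $D_i$ at $p^i$, the feet realize the distance between $D_1$ and $D_2$. Conversely, the same formulas produce a cycle from any pair that realizes this distance. Solvability is therefore independent of $\lambda$.

For a common relaxation parameter, three dimensions suffice if one set may be nonaffine. As in [6, 7], we use two parallel lines and a convex set whose shadow along them is not closed. A contact point that moves around a circle also appears in [8].

**Theorem 3.8.** *Let $S_1,S_2\subset(0,2)$ be $F_\sigma$ sets. There are parallel lines $D_1,D_2$ and a closed convex set $D_3$ in $\mathbb R^3$ with the following property. For $\lambda_1=\lambda_2=\lambda_3=\lambda\in(0,2)$ in (3.5), the map $T_1T_2T_3$ has a fixed point exactly when $\lambda\in S_1$, and $T_2T_1T_3$ has one exactly when $\lambda\in S_2$.*

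*Proof.* (I) *A planar system.* Consider the points $a_1=(2,0)$, $a_2=(0,2)$ and the closed unit disc $\mathbb D$. Put $\mu=1-\lambda\in(-1,1)$. With $p=P_{\mathbb D}x$, the equation $x=T_1T_2T_3x$ for these three sets reads

$$
(1+\mu+\mu^2)(x-p)=a_1+\mu a_2-(1+\mu)p .
$$

It forces $p$ to be the projection onto $\mathbb D$ of $(a_1+\mu a_2)/(1+\mu)$, and this choice of $p$ gives a solution. So there is exactly one fixed point, and its foot is

$$
p_1(\lambda)=\frac{(1,\mu)}{\sqrt{1+\mu^2}} .
$$

The other order gives $p_2(\lambda)=(\mu,1)/\sqrt{1+\mu^2}$. The maps $p_1$ and $p_2$ are continuous and injective, and their ranges are disjoint.

(II) *The third set.* Let $G$ be the union of the open unit disc, $p_1(S_1)$ and $p_2(S_2)$. Write it as an increasing union of compact sets $G_n$, and put

$$
D_i=\{a_i\}\times\mathbb R\quad(i=1,2),\qquad
D_3=\overline{\operatorname{conv}}\ \bigcup_{n\ge1}\big(G_n\times[n,\infty)\big).
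$$

The image of $D_3$ under $(y,z)\mapsto y$ lies between $G$ and $\mathbb D$. We claim that it equals $G$.

Let $\|p\|=1$ and $p\notin G$. For each $m$ there is $\delta_m>0$ with $\langle y,p\rangle\le1-\delta_m$ on $G_m$. The affine inequality

$$
z\ge m-\frac m{\delta_m}\big(1-\langle y,p\rangle\big)
$$

holds on every $G_n\times[n,\infty)$, and hence on $D_3$. A point $(p,z)\in D_3$ would thus satisfy $z\ge m$ for every $m$. This proves the claim.

(III) *Lifting the cycle.* The maps $T_1$ and $T_2$ preserve the height $z$. At a fixed point $(x,z)$ of either composition we must therefore have $P_3(x,z)=(p,z)$ for some $p$.

This equality holds exactly when $(p,z)\in D_3$ and $\langle x-p,y-p\rangle\le0$ for all $y\in G$. Since $G$ is dense in $\mathbb D$, the second condition means $p=P_{\mathbb D}x$. Hence a fixed point exists if and only if the foot of the planar cycle belongs to $G$. By (I), this means $\lambda\in S_1$ for the first order and $\lambda\in S_2$ for the second. □
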